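# How Many Sensors Does a Sequential Test Need at Prescribed Error Probabilities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center decides between two simple hypotheses. At each step it reads one sensor, drawn from a fixed probability distribution. Under Wald's approximation, two sensors are known to suffice for minimum expected decision time. We study the exact problem, with prescribed error probabilities at most $1/4$, the smaller of which is $\alpha$. In the worst case over finite sets of sensors, the number of sensors needed to come within a factor $1+\epsilon$ of the best such policy is of order
$$\min\Big\{1/\epsilon,\ \sqrt{\log(1/\alpha)/\epsilon}\Big\},$$
up to a factor $\log(1/\epsilon)$. The bounds match up to a constant when $\log^2(1/\epsilon)\le\log(1/\alpha)\le1/\epsilon$. Thus no fixed number of sensors is always exactly optimal, while a number depending only on $\epsilon$ is always nearly optimal. The upper bounds need no assumption on the measurement distributions.

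## I. INTRODUCTION

A person who wants to be sure of something rarely receives exactly the evidence she needs. One report leaves her just short, and the next is stronger than necessary. She can reduce this waste by consulting sources of different strengths, even if some are slower on average. The number of sources worth following therefore depends on how their reports fit together.

In the Sequential Probability Ratio Test (SPRT) [1], [2], the waste is the overshoot of the log-likelihood ratio over its threshold. Wald's approximation ignores it and describes each sensor by two Kullback–Leibler distances. Using this approximation, Srivastava, Plarre and Bullo [3] studied a fusion center that draws one sensor at random at each step. For two hypotheses and generic sensors, they showed that at most two sensors are needed to minimize the conditioned, the worst case, or the average decision time. We ask how many are needed when the error probabilities and decision times are exact.

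Sensor selection for sequential tests has been studied in several forms. Katewa and Gupta [4] and Bai et al. [5] show that the SPRT remains optimal under stationary random selection, and [5] optimizes the selection probabilities under usage constraints. Adaptive selection goes back to Chernoff [6], and Li et al. [7] treat it exactly by dynamic programming. Recently, Li et al. [8] proved that two sources suffice for asymptotic optimality in an adaptive model. We know of no earlier bound on the number of sensors for the exact stationary problem.

A second body of work goes beyond Wald's approximation for a single experiment. Lorden [9] bounds the overshoot, and Li and Tan [10] give second-order asymptotics, both under moment conditions. Fauß and Zoubir [11] express the exact testing problem as a linear program in the value function. Pensia, Jog and Loh [12] determine the sample size of nonsequential tests up to constant factors.

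A third group of papers supplies our tools. The kernel of Section III is the function used in Blackwell's comparison of binary experiments [13]. Lemma 1 is a dual form of the program in [11] and an analogue of Rost's theorem on stopping distributions [14]. Theorem 1 parallels Erickson's truncated-mean bound for renewal functions [15]. Lemma 5 uses the quadratic accuracy of tangent approximations to convex functions [16]. The lower bound uses a formula of Leinster and Willerton [17].

In this paper the error probabilities are at most $1/4$, and $\eta$ denotes the larger of Wald's two thresholds in absolute value. Our contributions are as follows.

i) We show that two suitably chosen sensors are within an absolute constant factor of any stationary policy.

ii) We show that $O(\epsilon^{-1}\log(1/\epsilon))$ sensors are within a factor $1+\epsilon$ of any stationary policy, under both hypotheses and with the same error constraints. The bound depends on neither the sensors nor the error probabilities.

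iii) We show that $O\big((\sqrt\eta+\log(1/\epsilon))/\sqrt\epsilon\big)$ sensors also suffice.

iv) For each $\epsilon$ and each pair of error probabilities, we construct sensors of which $\Omega(\min\{1/\epsilon,\sqrt{\eta/\epsilon}\})$ are necessary.

The sensors in iv) depend on the error probabilities. There is thus no conflict with the two-sensor result of [3], where the sensors are fixed as the errors vanish.

Section II states the problem, and Section III collects the tools. Section IV recasts sequential testing as a covering problem. Section V proves the bounds on the number of sensors. Section VI gives an example, and Section VII concludes.

## II. PROBLEM SETUP

We use the model of [3] with two hypotheses $H_0$ and $H_1$. Probability and expectation under $H_k$ are written $\mathbb P_k$ and $\mathbb E_k$.

i) Sensor $s\in\{1,\dots,n\}$ has processing time $T_s>0$. Under $H_k$ its measurement has density $f_s^k$ with respect to some reference measure.

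ii) A *policy* is a probability vector $q$. At step $l$, a sensor $s_l$ is drawn from $q$ and returns $y_l$. The supervisor sees the pairs $(s_l,y_l)$, which are i.i.d. under each hypothesis.

iii) A *test* consists of a stopping time $N\ge0$ with $\mathbb E_0N,\mathbb E_1N<\infty$, and a decision. It may use independent randomization.

iv) Error levels $\alpha_0,\alpha_1\in(0,1/4]$ are given. A test is *valid* if $\mathbb P_k(\text{say }H_{1-k})\le\alpha_k$ for $k=0,1$.

v) The decision time is $T_d=\sum_{l=1}^NT_{s_l}$. By Wald's identity,
$$\mathbb E_kT_d=(q\cdot T)\,\mathbb E_kN. \tag{1}$$

Wald's thresholds are $-a$ and $b$, where
$$a=\log\frac{1-\alpha_0}{\alpha_1},\qquad b=\log\frac{1-\alpha_1}{\alpha_0}.$$
Both $a$ and $b$ are at least $\log3>1$. We put $\eta=\max\{a,b\}$.

For $\epsilon\in(0,1/2]$, let $m(\epsilon)$ be the least $m$ with the following property. For every set of sensors, every policy and every valid test, some policy using at most $m$ sensors has a valid test for which $\mathbb E_0T_d$ and $\mathbb E_1T_d$ are both larger by at most a factor $1+\epsilon$. Such a guarantee covers all three costs of [3], namely $\mathbb E_kT_d$, $\max_k\mathbb E_kT_d$, and the average of the two times.

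Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

## III. PRELIMINARIES

### A. Carathéodory's theorem

Given a policy $q$ and $p$ linear functionals on $\mathbb R^n$, there is a policy $\tilde q$ using at most $p+1$ sensors on which the functionals take the same values as on $q$.

### B. Kernel of an experiment

An *experiment* is a pair of densities $(f^0,f^1)$. Let $\mu^k$ be the law under $H_k$ of $Y=\log(f^1/f^0)\in[-\infty,\infty]$, so that $\mu^1(dy)=e^y\mu^0(dy)$ on $\mathbb R$. Put $\omega(v)=\min\{1,e^v\}$. The *kernel* of the experiment is
$$\psi(v)=\omega(v)-\mathbb E_1\omega(v-Y)=\omega(v)-\int\min\{f^1,e^vf^0\}.$$
It is continuous and nonnegative. For $v\ge0$,
$$\psi(v)=\mathbb E_1(1-e^{v-Y})_+=\max_B\big[\mu^1(B)-e^v\mu^0(B)\big], \tag{2}$$
and $B=[v,\infty]$ attains the maximum. Hence $\psi$ is nonincreasing on $[0,\infty)$.

Exchanging the hypotheses replaces $\psi$ by $\psi^\dagger(v)=e^v\psi(-v)$. It follows that $e^{-v}\psi(v)$, and therefore $\psi(v)$, is nondecreasing on $(-\infty,0]$.

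A policy defines the experiment of observing $(s_l,y_l)$. Its laws $\mu^k$ and its kernel are linear in $q$.

### C. Energy of a finite set

For a probability law $\sigma$ on $\mathbb R$, let $\mathcal E(\sigma)=\iint e^{-|z-z'|}\sigma(dz)\sigma(dz')$. Over laws supported on points $z_1<\dots<z_p$ with gaps $g_i=z_{i+1}-z_i$,
$$\min_\sigma\mathcal E(\sigma)=\Big(1+\sum_{i=1}^{p-1}\tanh\frac{g_i}2\Big)^{-1}. \tag{3}$$
This is the formula of [17] for the magnitude of a subset of the line. To check it, put $g_0=g_p=\infty$ and $w_i=\frac12(\tanh\frac{g_{i-1}}2+\tanh\frac{g_i}2)$. Telescoping gives $\sum_je^{-|z_i-z_j|}w_j=1$ for every $i$. Since $e^{-|z-z'|}$ is positive definite, Cauchy–Schwarz gives $1\le\mathcal E(\sigma)\sum_iw_i$, with equality when $\sigma$ is proportional to $w$.

## IV. SEQUENTIAL TESTS WITHOUT WALD'S APPROXIMATION

### A. Tests as covers

Define the target function
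$$\Psi(u)=\big(\omega(u)-\alpha_1-\alpha_0e^u\big)_+.$$
It vanishes outside $[-a,b]$, is nonincreasing on $[0,\infty)$, and satisfies $|d\Psi/du|\le\omega$ almost everywhere. Since $\alpha_k\le1/4$,
$$\Psi\ge1/5\quad\text{on }[-\tfrac12,\,b-\tfrac12]. \tag{4}$$

For a measure $G\ge0$ on $\mathbb R$, define the *costs* $|G|_1=G(\mathbb R)$ and $|G|_0=\int e^{-x}G(dx)$. We call $G$ a *cover* if its costs are finite and $G*\psi\ge\Psi$, where $G*\psi(u)=\int\psi(u-x)G(dx)$.

Let $G^\dagger$ be the image of $e^{-x}G(dx)$ under $x\mapsto-x$. Then $(G*\psi)^\dagger=G^\dagger*\psi^\dagger$, $\omega^\dagger=\omega$ and $|G^\dagger|_k=|G|_{1-k}$. Also, $\Psi^\dagger$ is the target with $\alpha_0,\alpha_1$ exchanged. Every statement below therefore has a *mirror image* in which the hypotheses are exchanged.

**Lemma 1 (Exact sample size).** For i.i.d. observations of an experiment with kernel $\psi$:

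i) every valid test yields a measure $G$ with $\Psi\le G*\psi\le\omega$ and $|G|_k\le\mathbb E_kN$ for $k=0,1$;

ii) for every cover $G$ and every $\xi>0$, some valid test has $\mathbb E_kN\le|G|_k+\xi$ for $k=0,1$.

*Proof.* i) Let $\Lambda_l$ be the log-likelihood ratio after $l$ steps. For $B\subset\mathbb R$, put $G(B)=\sum_{l\ge0}\mathbb P_1(N>l,\Lambda_l\in B)$. Then $|G|_1\le\mathbb E_1N$, and a change of measure gives $|G|_0\le\mathbb E_0N$. Summing the expected decrements of $\omega(u-\Lambda_l)$ up to time $N$ gives
$$G*\psi(u)=\omega(u)-\mathbb E_1\omega(u-\Lambda_N).$$
The last expectation is nonnegative and at most
$$\mathbb P_1(\text{say }H_0)+e^u\,\mathbb E_1[e^{-\Lambda_N};\text{say }H_1]\le\alpha_1+\alpha_0e^u.$$

ii) Let $\beta_0,\beta_1$ denote the error probabilities of an arbitrary test. Let $\mathcal A$ be the set of vectors that dominate $(\beta_0,\beta_1,\mathbb E_0N,\mathbb E_1N)$ for some test. It is convex, because tests may randomize.

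Suppose that $(\alpha_0,\alpha_1,|G|_0,|G|_1)$ lies outside the closure of $\mathcal A$. By separation, there are $\lambda_k,\gamma_k\ge0$ for which
$$V(p_0,p_1)=\inf_{\text{tests}}\sum_kp_k(\lambda_k\beta_k+\gamma_k\mathbb E_kN)$$
satisfies $V(1,1)>\sum_k(\lambda_k\alpha_k+\gamma_k|G|_k)$.

The function $V$ is concave and homogeneous, and $0\le V\le\min\{\lambda_0p_0,\lambda_1p_1\}$. Writing $V(1,\cdot)$ in terms of its second derivative gives a measure $\kappa\ge0$ with
$$V(p_0,p_1)=\int\min\{p_1,e^up_0\}\,\kappa(du),\qquad\int d\kappa\le\lambda_1,\qquad\int e^ud\kappa\le\lambda_0.$$
A test may take one observation and then choose how to continue. Hence
$$V(p_0,p_1)\le\gamma_0p_0+\gamma_1p_1+\int V(p_0f^0,p_1f^1).$$
No measurability issue arises, since $V$ is a decreasing limit of minima over finitely many tests. At $(p_0,p_1)=(e^{-x},1)$ the inequality reads $\int\psi(u-x)\kappa(du)\le\gamma_0e^{-x}+\gamma_1$. Therefore
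$$V(1,1)=\int\omega\,d\kappa\le\int(G*\psi+\alpha_1+\alpha_0e^u)\,d\kappa\le\sum_k(\lambda_k\alpha_k+\gamma_k|G|_k),$$
a contradiction.

So some tests exceed the four bounds by arbitrarily little. Since $\psi\not\equiv0$, there is a fixed-sample test with errors at most $\alpha_k/2$. Using it with a small probability restores validity. ∎

For $G*\psi\le\omega$ and $r\ge0$, the monotonicity of $\psi$ gives
$$\psi(r)\,G([u-r,u])\le\omega(u), \tag{5}$$
$$\int_{x\le u-r}\psi(u-x)\,G(dx)\le G*\psi(u-r)\le e^{u-r}. \tag{6}$$

**Lemma 2 (Approximate covers).** If $0<\zeta\le1/10$ and $G*\psi\ge\Psi-\zeta\omega$ on $[-a,b]$, then there is a cover with costs at most $(1+20\zeta)|G|_k$.

*Proof.* By (4), $G*\psi(u-\frac12)\ge1/10$ for $u\in[0,b]$. Adding a copy of $10\zeta G$, shifted right by $1/2$, removes the shortfall on $[0,b]$. This copy has costs at most $10\zeta|G|_k$. The mirror construction handles $[-a,0]$. ∎

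For $r\ge1$, define the truncated information numbers $I(r)=\int_{-1}^r\psi$ and $I^\dagger(r)=\int_{-1}^r\psi^\dagger$. They satisfy
$$I(r)\le rI(1),\qquad I(1)/e\le I^\dagger(1)\le eI(1). \tag{7}$$

**Lemma 3 (Covering an interval).** Let $\psi\not\equiv0$.

i) For $r\ge1$ there is a measure $K$ with $K*\psi\ge1$ on $[0,r]$, $|K|_1\le5r/I(r)$ and $|K|_0\le5/I(1)$.

ii) Every cover has $|G|_1\ge b/(10I(b))$ and $|G|_0\ge1/(30I(1))$.

*Proof.* i) Put $x_0=\log(rI(1)/I(r))\ge0$. Let $K$ be the sum of three parts:

- the density $1/I(1)$ on $[-1,x_0+1]$;
- an atom of mass $r/I(r)$ at $x_0$;
- the density $1/I(r)$ on $[x_0,x_0+r+1]$.

The first part gives $K*\psi\ge1$ on $[0,x_0]$. At $x_0+z$ with $0\le z\le r$, the other two give at least $\big(r\psi(z)+\int_{-1}^z\psi\big)/I(r)\ge1$. Using $x_0+2\le2e^{x_0}$, we get
$$|K|_1\le\frac{2r+(2r+1)}{I(r)},\qquad|K|_0\le\frac e{I(1)}+\frac{r+1}{rI(1)}.$$

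ii) Integrate $G*\psi\ge\Psi$ over the interval in (4). Since $\psi$ is unimodal, $b/5\le|G|_1\int_{-b}^b\psi$. Moreover $\int_{-\infty}^{-1}\psi\le\psi(-1)\le I(b)$, so $b/5\le2|G|_1I(b)$. The mirror image of this bound and (7) give the bound on $|G|_0$. ∎

### B. Changing the experiment

In this subsection $\epsilon$ is below a small absolute constant, and
$$L=\log(1/\epsilon),\qquad\delta=\epsilon^2,\qquad R=2L.$$
The next lemma identifies two kinds of observations that matter only through their total information: those that are very weak, and those that are strong but occur very often.

**Lemma 4 (Averaging).** Suppose the experiment with kernel $\psi$ has a valid test with $\mathbb E_kN\le n_k$. Let another experiment have a kernel $\tilde\psi$ that equals $\psi$ outside an interval $J$, with $\int_J\tilde\psi=\int_J\psi$. Assume that either

i) $J=[-\delta,\delta]$, or

ii) $J=[R,D]$ and $\psi(D)\ge1/(\epsilon^2n_1)$.

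Then the second experiment has a valid test with $\mathbb E_kN\le(1+C\epsilon)n_k$.

*Proof.* If $J$ has length at most $d$, then for $x_1\le x_2$,
$$\mathbf 1_{[x_1-d,\,x_2+d]}*\tilde\psi\ge\mathbf 1_{[x_1,x_2]}*\psi. \tag{8}$$
Indeed, if the interval of integration on the right meets $J$, then the one on the left contains $J$. Otherwise the kernels agree on the smaller interval.

Take $G$ from Lemma 1 i). By Lemmas 2 and 1 ii), it suffices to find $\tilde G$ with costs at most $(1+C\epsilon)n_k$ and $\tilde G*\tilde\psi\ge\Psi-2\epsilon\omega$.

i) Let $\tilde G=G*\frac1{2\epsilon}\mathbf 1_{[-\epsilon-2\delta,\,\epsilon+2\delta]}$. Its costs are at most $(1+2\epsilon)e^{2\epsilon}n_k$. By (8), $\tilde G*\tilde\psi(u)$ is at least the average of $\Psi$ over $[u-\epsilon,u+\epsilon]$. This is at least $\Psi(u)-2\epsilon\omega(u)$.

ii) Put $r=2D+D/\epsilon$. We take $\tilde G=G_1+G_2+G_3$, with one term for each range of $u$.

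*The range $u\le L$.* Let $G_1$ be the restriction of $G$ to $(-\infty,R]$. Then
$$G_1*\tilde\psi(u)\ge\int_{u-R<x\le R}\psi(u-x)\,G(dx).$$
By (6), the omitted points $x\le u-R$ contribute at most $e^{u-R}$ to $G*\psi(u)$. So do the points $x>R$, because there $\psi(u-x)\le e^{u-R}\psi(R-x)$. Since $e^{u-R}\le\epsilon\omega(u)$, we obtain $G_1*\tilde\psi(u)\ge\Psi(u)-2\epsilon\omega(u)$. We have $|G_1|_0\le n_0$, and (5) gives
$$|G_1|_1\le\frac1{\psi(D)}\sum_{j\ge0}\omega(R-jD)\le3\epsilon^2n_1.$$

*The range $u\ge r$.* Let $G_2=G*\frac\epsilon D\mathbf 1_{[D,\,r+D]}$. By (8), $G_2*\tilde\psi(u)$ is at least the average of $\Psi(u-x)$ over $x\in[2D,r]$. This is at least $\Psi(u)$, since $\Psi$ is nonincreasing on $[0,\infty)$. The costs satisfy $|G_2|_1\le(1+2\epsilon)n_1$ and $|G_2|_0\le e^{-D}(1+2\epsilon)n_0\le\epsilon n_0$.

*The range $L\le u\le r$.* Let $G_3$ be the measure of Lemma 3 i) for $\tilde\psi$, shifted right by $L$. Then $G_3*\tilde\psi\ge1$ on this range. Both kernels have the same $I(1)$ and the same $I(r)$, and $I(r)\ge D\psi(D)$. With Lemma 3 ii), this gives
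$$|G_3|_1\le\frac{5r}{D\psi(D)}\le10\epsilon n_1,\qquad|G_3|_0\le\frac{5\epsilon}{I(1)}\le150\epsilon n_0.\qquad∎$$

We say that a second experiment, with laws $\tilde\mu^k$ and kernel $\tilde\psi$, *matches* the first at $z>0$ if $\tilde\mu^k([z,\infty])=\mu^k([z,\infty])$ for $k=0,1$. Then $\tilde\psi(z)=\psi(z)$. For $0\le v\le z$, taking $B=[z,\infty]$ in (2) gives
$$\psi(v)-\tilde\psi(v)\le\int_v^ze^t\mu^0((t,z))\,dt\le\psi(v)-\psi(z). \tag{9}$$
Given $G$, the *deficit* of a set $S$ is the function $G*\big((\psi-\tilde\psi)_+\mathbf 1_S\big)$.

**Lemma 5 (Quantization).** For every experiment and every $U\ge1$, there is a set $Z$ of at most $C(L+\sqrt U)/\sqrt\epsilon$ positive numbers with the following property. If a second experiment matches the first on $Z$, and $G*\psi\le\omega$, then the deficit of $[\delta,U]$ is at most $C\epsilon\omega$.

*Proof.* Let $h=\psi(\delta/2)$. If $h=0$, the deficit vanishes, so assume $h>0$.

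*The interval $[\delta,1]$.* Put $h_0=\epsilon\delta h$ and $\varphi(t)=\mu^0((t,\infty))$. By (2), $h\ge(e^\delta-e^{\delta/2})\varphi(\delta)\ge\delta\varphi(\delta)/2$. Hence the monotone functions $\log(\psi+h_0)$ and $\log(\varphi+h_0)$ decrease by at most $CL$ on $[\delta,1]$. Put at most $CL/\sqrt\epsilon$ points into $Z$, including $\delta$ and $1$, so that both functions vary by at most $\sqrt\epsilon$ on each open interval between consecutive points.

Let $v$ lie in such an interval, with right endpoint $z$. For $v\le t<z$ we have $\mu^0((t,z))\le\sqrt\epsilon\,(\varphi(t)+h_0)$. Also
$$\int_v^ze^t\varphi(t)\,dt=\psi(v)-\psi(z)\le\sqrt\epsilon\,(\psi(v)+h_0).$$
So (9) gives $\psi(v)-\tilde\psi(v)\le\epsilon\psi(v)+3h_0$. By (5), $G([u-1,u])\le3\omega(u)/(\delta h)$. The deficit of $[\delta,1]$ is therefore at most $10\epsilon\omega$.

*The interval $[1,U]$.* For each $d\in\{1,2,4,\dots\}$ with $d\le U$, let $k_d=\lceil U^{1/6}d^{1/3}\epsilon^{-1/2}\rceil$. By (2), $\mu^1([d,2d])\le3\psi(d/2)$. Add at most $2k_d+1$ points of $[d,2d]$, including its endpoints, so that each open interval between them has length at most $d/k_d$ and $\mu^1$-mass at most $3\psi(d/2)/k_d$.

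Since $e^t\mu^0((t,z))\le\mu^1((t,z))$, inequality (9) gives $\psi-\tilde\psi\le3\psi(d/2)\,d/k_d^2$ on $[d,2d]$. By (5), $\psi(d/2)\,G([u-2d,u-d])\le2\omega(u)$. So the deficit of $[d,2d]$ is at most $6\epsilon(d/U)^{1/3}\omega$. These deficits sum to at most $C\epsilon\omega$, and $\sum_dk_d\le C\sqrt{U/\epsilon}$. ∎

## V. NEAR-OPTIMAL SENSOR SELECTION

### A. What two sensors achieve

Up to constants, the decision times retain the linear-fractional form found in [3], provided that the information numbers are truncated. For a policy with nonzero kernel, put
$$g^0(q)=\frac{a\,(q\cdot T)}{\sum_sq_sI_s^\dagger(a)},\qquad g^1(q)=\frac{b\,(q\cdot T)}{\sum_sq_sI_s(b)},$$
where $I_s$ and $I_s^\dagger$ are the numbers of sensor $s$.

**Theorem 1 (Two sensors).** Every valid test for $q$ has $\mathbb E_kT_d\ge g^k(q)/10$, and some valid test has $\mathbb E_kT_d\le19g^k(q)$ for both $k$. Consequently, any policy with a valid test can be replaced by a policy using at most two sensors, with a valid test whose expected decision times are at most $190$ times as large.

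*Proof.* The lower bounds follow from (1), Lemma 1 i), and Lemma 3 ii) with its mirror image.

For the upper bounds, add the measure of Lemma 3 i) with $r=b$ to its mirror counterpart with $r=a$. The sum $G$ is a cover. By (7),
$$|G|_1\le\frac{5b}{I(b)}+\frac5{I^\dagger(1)}\le\frac{(5+5e)\,b}{I(b)},$$
and the mirror bound holds for $|G|_0$. Since $5+5e<19$, Lemma 1 ii) gives the test.

Finally, as $q$ varies, $(1/g^0(q),1/g^1(q))$ ranges over the convex hull of the $n$ planar points $T_s^{-1}(I_s^\dagger(a)/a,\ I_s(b)/b)$. Each point of this polygon is dominated coordinatewise by a point on an edge, and such a point uses at most two sensors. ∎

### B. A sufficient number of sensors

**Theorem 2 (Upper bound).** For $\alpha_0,\alpha_1\in(0,1/4]$ and $\epsilon\in(0,1/2]$,
$$m(\epsilon)\le C\min\Big\{\frac{\sqrt\eta+\log(1/\epsilon)}{\sqrt\epsilon},\ \frac{\log(1/\epsilon)}\epsilon\Big\}.$$

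*Proof.* After rescaling $\epsilon$, it suffices to obtain the factor $1+C\epsilon$ for small $\epsilon$. Let $q$ have laws $\mu^k$, kernel $\psi$, and a valid test with $n_k=\mathbb E_kN$. Take $G$ from Lemma 1 i).

We impose linear conditions on a policy $\tilde q$, all of which hold for $\tilde q=q$. By Carathéodory's theorem, some solution uses at most one sensor more than the number of conditions. We always require
$$\tilde q\cdot T=q\cdot T,\qquad\int_{-\delta}^\delta\tilde\psi=\int_{-\delta}^\delta\psi.$$
The remaining conditions are described for the positive half-line. Their mirror images are imposed as well.

*Conditions for the first bound.* Require matching at $\delta$ and on the set of Lemma 5 with $U=\eta+R$. This makes at most $C(\sqrt\eta+L)/\sqrt\epsilon$ conditions. Put $D=R$.

*Conditions for the second bound.* Let $D$ be the largest point of $[R,\eta+R]$ with $\psi(D)\ge1/(\epsilon^2n_1)$, or $D=R$ if there is none. Require matching at $\delta$, $R$ and $D$, and on the set of Lemma 5 with $U=R$. Require also $\int_R^D\tilde\psi=\int_R^D\psi$.

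If $D<\eta+R$, then $\psi(D)\le1/(\epsilon^2n_1)$. So $\log(\psi+1/n_1)$ decreases by at most $3L$ on $[D,\eta+R]$. Require matching at a set of at most $CL/\epsilon$ points of this interval, including its endpoints, between which the decrease is at most $\epsilon$. By (9),
$$\psi-\tilde\psi\le\epsilon(\psi+1/n_1)\quad\text{on }[D,\eta+R].$$
The deficit of this interval is thus at most $2\epsilon$. By (6) it is also at most $e^{u-R}$, and hence at most $2\epsilon\omega(u)$. There are at most $CL/\epsilon$ conditions in all.

*The total deficit.* In both constructions, (6) bounds the deficit of $[\eta+R,\infty)$ by $e^{u-\eta-R}$, which is at most $\epsilon\omega(u)$ for $u\le b$. Let $D^\dagger$ be the mirror counterpart of $D$, and put
$$S=(-D^\dagger,-R]\ \cup\ (-\delta,\delta)\ \cup\ [R,D).$$
Lemma 5, the bounds above, and their mirror images show that the deficit of $\mathbb R\setminus S$ is at most $C\epsilon\omega$ on $[-a,b]$.

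*Passing from $q$ to $\tilde q$.* Let $\bar\mu^k$ agree with $\mu^k$ on $S$ and with $\tilde\mu^k$ elsewhere. By matching, $\mu^k$ and $\tilde\mu^k$ give equal mass to each of the three intervals of $S$. Thus $(\bar\mu^0,\bar\mu^1)$ is an experiment whose observation is its own log-likelihood ratio. By (2) and matching, its kernel $\bar\psi$ equals $\psi$ on $S$ and $\tilde\psi$ elsewhere. Therefore
$$G*\bar\psi\ge\Psi-C\epsilon\omega\quad\text{on }[-a,b].$$
By Lemmas 2 and 1 ii), this experiment has a valid test with $\mathbb E_kN\le(1+C\epsilon)n_k$.

Now replace $\mu^k$ by $\tilde\mu^k$ on the nonempty intervals of $S$, one at a time. Each replacement yields an experiment and changes the kernel only on that interval. Lemma 4 ii), its mirror image, and Lemma 4 i) apply to the three replacements. The hypothesis on $\psi(D)$ persists, because this value never changes and the sample-size bounds only increase.

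After at most three replacements we have a valid test for $\tilde q$ with $\mathbb E_kN\le(1+C\epsilon)n_k$. Since $\tilde q\cdot T=q\cdot T$, equation (1) completes the proof. ∎

### C. A necessary number of sensors

We construct sensors for which two measurements nearly settle the test. Whether a third is needed depends on how the first two fit together.

**Theorem 3 (Lower bound).** Let $\alpha_0,\alpha_1\in(0,1/4]$ and $m\ge1$. There is a finite set of sensors, each with $T_s=1$ and at most five outcomes, with the following properties.

i) Some policy has a valid test with $\mathbb E_kT_d=n_k^*$, where $n_1^*\le n_0^*\le3$.

ii) For every policy using at most $m$ sensors, every valid test and every $w\ge0$,
$$\mathbb E_0T_d+w\,\mathbb E_1T_d\ \ge\ n_0^*+w\,n_1^*+\frac1{6000\,m}\tanh\frac a{80m}.$$

In particular, using $m$ sensors loses a factor of at least $1+c\min\{1/m,\ a/m^2\}$ in the decision time conditioned on $H_0$, in the worst case decision time, and in the average decision time.

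*Proof.* *The sensors.* Put $h=a/10$, $r=4m$ and $F(x)=1+x\tanh(h/x)$. Take the grid of $2r+1$ equally spaced points from $-h$ to $h$. Let $\sigma^*$ be the minimizer in (3) on this grid. It is symmetric, and $\mathcal E(\sigma^*)=1/F(2r)$. Put $\chi=\int e^z\sigma^*(dz)$.

The symmetric laws $\sigma$ on the grid with $\int e^z\sigma(dz)=\chi$ form a polytope. Let $\sigma_1,\dots,\sigma_n$ be its vertices. Only two equations constrain the law of $|z|$, so each $\sigma_s$ has at most four atoms.

Let $d\ge3h$ be a parameter, and put $\rho=\chi e^{-d}<1$ and $\theta=e^{-2d}$. Under $H_0$, sensor $s$ outputs $z$ with probability $\sigma_s(z)$. Under $H_1$, it outputs $z$ with probability $e^{z-d}\sigma_s(z)$, and a special symbol $\star$ with probability $1-\rho$.

For a policy $q$, let $\sigma=\sum_sq_s\sigma_s$. Under $H_0$, the likelihood ratio after $l$ steps is
$$X_l=\exp\sum_{i=1}^l(Z_i-d),\qquad Z_i\text{ i.i.d. with law }\sigma.$$
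It decreases with $l$, and
$$X_1>\theta,\qquad X_2=\theta e^{Z_1+Z_2},\qquad X_3\le\theta,\qquad\mathbb E_0X_l=\rho^l. \tag{10}$$

*The reference test.* Choose a policy with $\sigma=\sigma^*$. With probability $\alpha_0$, say $H_1$ at once. Otherwise run the SPRT that says $H_1$ when $\star$ appears and $H_0$ when $X_l\le\theta$. The error probability under $H_0$ is $\alpha_0$. Under $H_1$ it is
$$(1-\alpha_0)\,\theta\,\mathbb E_0\Big[e^{Z_1+Z_2}\big(\mathbf 1_{Z_1+Z_2\le0}+\rho\,\mathbf 1_{Z_1+Z_2>0}\big)\Big].$$
This is continuous in $d$ and tends to $0$ as $d\to\infty$. At $d=3h$ we have $X_N\ge\theta e^{-d-h}=e^{-a}$, so it is at least $\alpha_1$. Fix $d$ so that it equals $\alpha_1$.

By (10), $N\le3$. Also $\mathbb P_1(N>l)=\mathbb E_0[X_l;N>l]\le\mathbb P_0(N>l)$. This proves i).

*A bound for every test.* For any policy and $0<x\le1$, define
$$W_\sigma(x)=\sum_{l\ge0}\mathbb E_0\big[\min\{1,xX_l/\theta\}+wxX_l\big],\qquad\lambda=\frac{1/\theta+w}{1-\rho}.$$
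The function $W_\sigma$ is increasing. It satisfies $W_\sigma(x)\le\lambda x$, with equality for $x\le\theta$. For a valid test, split the series at $N$ and use the Markov property:
$$W_\sigma(1)=\mathbb E_0\Big[\sum_{l<N}\big(\min\{1,X_l/\theta\}+wX_l\big)+W_\sigma(X_N)\Big].$$
Bound $W_\sigma(X_N)$ by $\lambda X_N$ when the test says $H_0$, and by $W_\sigma(1)$ otherwise. A change of measure gives
$$\mathbb E_0N+w\,\mathbb E_1N\ge(1-\alpha_0)W_\sigma(1)-\lambda\alpha_1. \tag{11}$$
For the reference test every step is an equality.

By symmetry of $\sigma$, $\mathbb E_0\min\{1,e^{Z_1+Z_2}\}=\frac12(1+\mathcal E(\sigma))$. So (10) gives
$$W_\sigma(1)=\frac52+\frac{w+\rho^3/\theta}{1-\rho}+\frac12\mathcal E(\sigma).$$
Only the last term depends on the policy. Hence (11) becomes
$$\mathbb E_0N+w\,\mathbb E_1N\ge n_0^*+w\,n_1^*+\frac{1-\alpha_0}2\big(\mathcal E(\sigma)-\mathcal E(\sigma^*)\big). \tag{12}$$

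*Policies with $m$ sensors.* For such a policy, $\sigma$ has at most $r$ atoms in $[-h,h]$. By (3) and the concavity of $\tanh$, $\mathcal E(\sigma)\ge1/F(r)$. Put $\tau=\tanh\frac h{2r}=\tanh\frac a{80m}$. The double-angle formula gives
$$F(2r)-F(r)=\frac{2r\tau^3}{1+\tau^2}\ge r\tau^3.$$
Since $r\ge4$ and $a\ge\log3$, we have $r\tau\ge4\tanh(h/8)>1/20$. Thus $F(r)\le F(2r)\le22r\tau$, and
$$\mathcal E(\sigma)-\mathcal E(\sigma^*)\ge\frac{r\tau^3}{(22r\tau)^2}=\frac\tau{1936\,m}.$$
Substituting in (12) proves ii). The last assertion follows by taking $w=0$ and $w=1$. ∎

The perfectly revealing symbol $\star$ is not essential. Replace each measurement by $\star$ with probability $\xi$, under both hypotheses. All Kullback–Leibler distances become finite. Statement ii) persists, because a test could perform this replacement itself. The errors of the reference test grow by at most $3\xi$. Mixing in a fixed-sample test, as in Lemma 1, restores validity at a cost that vanishes with $\xi$.

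**Corollary 1 (Number of sensors).** Let $\alpha_0,\alpha_1\in(0,1/4]$, $\epsilon\in(0,1/2]$ and $m_0=\min\{1/\epsilon,\sqrt{\eta/\epsilon}\}$. Then
$$c\,m_0\le m(\epsilon)\le C\,m_0\log(1/\epsilon).$$
If $\log^2(1/\epsilon)\le\eta\le1/\epsilon$, then $m(\epsilon)=\Theta(\sqrt{\eta/\epsilon})$.

*Proof.* The upper bounds follow from Theorem 2. For the lower bound, exchange the hypotheses if necessary so that $a=\eta$. Theorem 3 with $m=m(\epsilon)$ gives $\epsilon\ge c\min\{1/m,\eta/m^2\}$. ∎

## VI. NUMERICAL EXAMPLE

We have not optimized constants, and the loss certified by Theorem 3 is numerically small. The following example shows that overshoot can have a larger effect. It concerns the conditioned decision time, for which Wald's approximation selects a single sensor [3, Theorem 1].

Two binary sensors always output $0$ under $H_0$. Under $H_1$ they output $0$ with probabilities $10^{-5}$ and $10^{-1}$. Their processing times are $1$ and $0.3$. Let $\alpha_1=10^{-6}(1-\alpha_0)$. The table gives $\mathbb E_0T_d/(1-\alpha_0)$.

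| Policy | Leading term of Wald's approximation | Best valid test |
|---|---|---|
| $(1,0)$ | $1.2$ | at least $1.9$ |
| $(0,1)$ | $1.8$ | at least $1.8$ |
| $(1/2,1/2)$ | $1.3$ | at most $1.605$ |

A valid test has $\mathbb E_0[e^{\Lambda_N}\mid\text{say }H_0]\le10^{-6}$. Apply Jensen's inequality to the piecewise linear interpolations of $10^{-5N}$ and $10^{-N}$. The conditional mean of $N$ is then at least $1.9$ for the first sensor and at least $6$ for the second. This gives the first two rows.

For the third row, say $H_1$ at once with probability $\alpha_0$. Otherwise sample until a $1$ appears or the likelihood ratio is at most $10^{-6}$. Under $H_0$ this takes $2+\sum_{l=2}^52^{-l}=2.46875$ steps on average, and $q\cdot T=0.65$. The sensor chosen by Wald's approximation is thus at least $18\%$ slower than the equal mixture.

## VII. CONCLUSIONS

We studied stationary random sensor selection for two simple hypotheses, with exact error probabilities at most $1/4$. Two sensors are always within a constant factor of optimal, but no fixed number of sensors is always exactly optimal. Up to one logarithm, a factor $1+\epsilon$ requires $\epsilon^{-1/2}$ sensors in the worst case at fixed error probabilities. This number grows as the error probabilities fall, and levels off at $\epsilon^{-1}$.

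Two questions remain. Outside the range $\log^2(1/\epsilon)\le\eta\le1/\epsilon$, our bounds differ by up to a factor $\log(1/\epsilon)$, and we do not know whether it can be removed. The covering argument also relies on the likelihood ratio being one-dimensional, so it does not extend directly to three or more hypotheses.
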